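\documentclass[a4paper]{svproc}

\usepackage{amsmath, amssymb}
\usepackage{url}

\newcommand{\dn}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathcal N}
\DeclareMathOperator{\re}{Re}

\begin{document}
\mainmatter
\title{Sharp Lower Bounds for the $H^\infty$ Distance between Slender Timoshenko and Euler--Bernoulli Beams with an Attached Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Distance between Timoshenko and Euler--Bernoulli Beams}
\institute{}
\maketitle

\begin{abstract}
This work concerns the error of replacing the Timoshenko model by the Euler--Bernoulli model for a simply supported beam with a damped spring-mass actuator.
For the collocated displacement output, the $H^\infty$ distance between the transfer functions is found asymptotically as the slenderness $\eps$ tends to zero, the other dimensionless parameters being fixed.
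It has order $\eps^{2/3}$ for rational actuator positions, with an explicit constant that is smallest at the midpoint, and it equals $\eps^{1/2+o(1)}$ for almost all positions.
In general, the worst-case exponent is $2/(2+\mu)$, where $\mu$ is the irrationality exponent of the position.
Refitting all parameters of the uniform Euler--Bernoulli model does not improve this exponent, and gains at most a constant factor if $\mu\le2$.
For curvature outputs at interior points, the distance is infinite for every $\eps>0$.
\end{abstract}

\section{Introduction}

The Euler--Bernoulli equation is the usual substitute for the Timoshenko system when a beam is slender.
In control problems, a natural measure of the resulting error is the $H^\infty$ norm of the difference of the transfer functions~\cite{CM2009}.
It equals the largest $L^2$ error of the output over inputs of unit $L^2$ norm.

The relation between beam models has been studied with regard to eigenfrequencies~\cite{TNC1953}, Green's functions~\cite{LBMF1996}, and limits of boundary controls~\cite{AZ2008}; resolvent convergence for the corresponding plate models is proved in~\cite{BF2025}.
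Three damped beam models were compared in the $L^\infty$ norm, for the purpose of robust stabilization, in~\cite{BCS1988}.
It is also known that the energy decay of a beam with a point damper depends on arithmetic properties of the damper's position~\cite{AT2000}.

Zuyev and Kalosha~\cite{ZK2025} derived the transfer functions of both models for a beam carrying a point mass, a spring, and a viscous damper.
They found numerically that the first five resonance frequencies almost coincide, and they called for an asymptotic analysis at higher frequencies.
Their subsequent paper~\cite{ZK2026} treats rational approximation of the Timoshenko model on a bounded frequency band.
Close resonance frequencies need not, however, give close responses.
For the weakest damping in~\cite[Table~1]{ZK2025}, the fifth peaks of the two models are $0.005$~Hz apart, while a rough one-mode estimate of their half-width is $0.002$~Hz.
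We are not aware of earlier upper or lower estimates, in terms of the slenderness, for the $H^\infty$ distance between these two systems.

The present work determines how close the two models can be.
In Section~\ref{sec:model}, we introduce the slenderness $\eps$, the relative actuator position $\theta$, and the distance $\Delta(\eps)$ for the collocated displacement output.
Section~\ref{sec:roots} gives uniform estimates for the truncated frequency equation of Kalosha, Zuyev, and Benner~\cite{KZB2021}.
In Section~\ref{sec:asym}, we obtain an asymptotic formula for $\Delta(\eps)$ as $\eps\to0$ with the other dimensionless parameters fixed.
It is evaluated in Section~\ref{sec:arith}. In particular,
\[
\Delta(\eps)\asymp N(\eps)^{-2},\qquad N(\eps)=\min\{n\ge1:\ 0<\dn{n\theta}\le\eps n^3\},
\]
where $\dn{x}$ is the distance from $x$ to the nearest integer.
Although the error is $O(\eps^2)$ on each bounded band, $\Delta(\eps)$ is therefore at least of order $\eps^{2/3}$, and no rate of convergence is valid for all positions.
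Section~\ref{sec:fit} shows that the lower bound $\eps^{2/3}$ and the worst-case exponent persist when all parameters of the uniform Euler--Bernoulli model are fitted anew for each $\eps$.
Section~\ref{sec:curv} treats curvature outputs, for which the distance is infinite.
Each of Sections~\ref{sec:roots}--\ref{sec:curv} ends with the proposition that it proves.

The feature behind these results is the attached mass, which nearly immobilizes the damper at high frequencies.
The $n$-th peak has height of order $n^{-2}$ and width of order $\dn{n\theta}^2n^{-2}$, whereas shear and rotary inertia move it by an amount of order $\eps^2n^4$.
The error is set by the first peak that moves by its own width.

\section{Dimensionless Transfer Functions of the Two Models}\label{sec:model}

Consider the system of~\cite{ZK2025}: a uniform simply supported beam of length $\ell$ with linear density $\rho$, cross-section area $A$, bending stiffness $EI$, and shear stiffness $kGA$.
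A mass $m$, a damper $d$, and a spring $\varkappa$ are attached at the point $\ell_0$, where the control force $F_0$ acts.
We choose units in which the length is $\pi$ and $\rho=EI=1$, and we put
\[
\eps=\frac\pi\ell\sqrt{\frac IA},\qquad a=\frac E{kG},\qquad \theta=\frac{\ell_0}\ell,\qquad \xi=\pi\theta,\qquad \eta=\pi-\xi .
\]
The Timoshenko equations with their interface conditions take the form
\begin{equation}\label{eq:TB}
\begin{gathered}
\ddot w-\frac{(w'-\psi)'}{a\eps^2}=F\delta_\xi,\qquad
\eps^2\ddot\psi-\psi''-\frac{w'-\psi}{a\eps^2}=0,\\
F=F_0-(m\ddot w+d\dot w+\varkappa w)\big|_{x=\xi},\qquad w=\psi'=0\ \text{ at }x=0,\pi,
\end{gathered}
\end{equation}
where $\delta_\xi$ is the Dirac measure.
The Euler--Bernoulli model is $\ddot w+w^{(4)}=F\delta_\xi$ with $w=w''=0$ at both ends.

Throughout the paper, $\theta\in(0,1)$ and the dimensionless values $a,m,d>0$, $\varkappa\ge0$ are fixed.
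The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may depend on them, and $\sim$ means that the ratio tends to one.
Let $H_\eps$ and $H_0$ be the transfer functions from $F_0$ to $w(\xi,t)$ for the two models; they are denoted by $H_1$ and $\tilde H_1$ in~\cite{ZK2025}. We study
\[
\Delta(\eps)=\|H_\eps-H_0\|,\qquad \|H\|=\sup_{\re s>0}|H(s)|.
\]

Let $W(x,s)$, $\Psi(x,s)$ solve the Laplace transformed beam equations with $F$ replaced by $1$, and put $R_\eps(s)=W(\xi,s)$.
Expanding $W$ in $\sin nx$ and $\Psi$ in $\cos nx$, we obtain
\begin{equation}\label{eq:series}
\begin{gathered}
R_\eps(s)=\frac2\pi\sum_{n\ge1}\frac{1+a\eps^2(n^2+\eps^2s^2)}{(n^2+\eps^2s^2)(n^2+a\eps^2s^2)+s^2}\,\sin^2n\xi,\\
H_\eps=\frac{R_\eps}{1+ZR_\eps},\qquad Z(s)=ms^2+ds+\varkappa .
\end{gathered}
\end{equation}
For $\eps=0$ these formulas describe the Euler--Bernoulli model.
Let $V=(W'-\Psi)/(a\eps^2)$.
Multiplying the two transformed equations by $\overline{sW}$ and $\overline{s\Psi}$ and integrating by parts gives
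\begin{equation}\label{eq:energy}
\re(sR_\eps)=\re s\int_0^\pi\mathcal E\,\mathrm dx,\qquad
\mathcal E=|sW|^2+\eps^2|s\Psi|^2+|\Psi'|^2+a\eps^2|V|^2 .
\end{equation}
Thus $\re(sR_\eps)>0$ for $\re s>0$; for $\eps=0$ this is seen from the series.
Consequently $\re\big(1/(sH_\eps)\big)\ge d$ and $|H_\eps(s)|\le1/(d|s|)$.
Since $R_\eps(0)>0$, all singularities of the meromorphic function $H_\eps$ in $\re s\ge0$ are removable.
By the maximum principle, $\Delta(\eps)$ is attained at a point $s=i\gamma^2$ with $\gamma\ge0$.

Regard~\eqref{eq:series} as a function of two complex variables $(\eps^2,s)$ near a point $(0,s_0)$ with $\re s_0\ge0$.
At most one denominator vanishes there, and the other terms are uniformly $O(n^{-2})$.
Hence $R_\eps$ or $1/R_\eps$ is holomorphic near this point.
As $H_0$ has no pole at $s_0$, so is $H_\eps$, and
\begin{equation}\label{eq:compact}
H_\eps-H_0=O(\eps^2)\quad\text{on compact subsets of }\{\re s\ge0\}.
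\end{equation}

Next we sum the series. Denote
\[
f(\gamma)=\frac{\sin\xi\gamma\,\sin\eta\gamma}{\sin\pi\gamma},\qquad
f_-(\gamma)=\frac{\sinh\xi\gamma\,\sinh\eta\gamma}{\sinh\pi\gamma}.
\]
The Dirichlet Green's function on $(0,\pi)$ gives $\frac2\pi\sum\frac{\sin^2n\xi}{n^2-\gamma^2}=f(\gamma)/\gamma$ and $\frac2\pi\sum\frac{\sin^2n\xi}{n^2+\gamma^2}=f_-(\gamma)/\gamma$.
Let $s=i\gamma^2$, and let $z=\eps^2\gamma^2$ be small.
The denominator in~\eqref{eq:series} equals $(n^2-\gamma_+^2)(n^2+\gamma_-^2)$, where
\[
\gamma_\pm=\gamma\sqrt{r\pm(1+a)z/2},\qquad r=\sqrt{1+(a-1)^2z^2/4}.
\]
Partial fractions yield
\begin{equation}\label{eq:closed}
R_\eps(i\gamma^2)=\frac{\alpha_+f(\gamma_+)-\alpha_-f_-(\gamma_-)}{2\gamma^3},\qquad
\alpha_\pm=\frac{\gamma\,(1-az^2\pm a\eps^2\gamma_\pm^2)}{r\gamma_\pm}.
\end{equation}
Here $\alpha_\pm=1+O(z)$, and the shift of the wave number is
\begin{equation}\label{eq:shift}
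h=\gamma_+-\gamma=\beta\eps^2\gamma^3\big(1+O(z)\big),\qquad\beta=(1+a)/4 .
\end{equation}

For arbitrary $\gamma>0$ and $s=i\gamma^2$, we introduce the quantities
\[
Y_\eps=2\gamma^3\big(R_\eps+\re Z^{-1}\big),\qquad X_\eps=TY_\eps,\qquad T=\frac{|Z|^2}{2d\gamma^5}.
\]
Note that $X_\eps\in\mathbb R\cup\{\infty\}$ and that $T\sim m^2\gamma^3/(2d)$ as $\gamma\to\infty$.
Since $R_\eps+Z^{-1}=d\gamma^2|Z|^{-2}(X_\eps-i)$, we have the exact identities
\begin{equation}\label{eq:circle}
d\gamma^2H_\eps=\frac{d\gamma^2}Z-\frac{\bar Z}Z\cdot\frac1{X_\eps-i},\qquad
|H_\eps-H_0|=\frac{\chi(X_\eps,X_0)}{d\gamma^2},
\end{equation}
where $\chi$ is the chordal metric on $\mathbb R\cup\{\infty\}$:
\[
\chi(x,y)=\Big|\frac1{x-i}-\frac1{y-i}\Big|=|\sin(\arctan x-\arctan y)|\le1 .
\]
The function $f_--\frac12$ and its derivative decay exponentially.
So, for $\gamma\ge1$ and small $z$, formula~\eqref{eq:closed} gives
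\begin{equation}\label{eq:Y}
Y_0=f(\gamma)-\zeta(\gamma),\qquad Y_\eps=\big(1+O(z)\big)f(\gamma_+)-\zeta(\gamma)+O(z),
\end{equation}
where $\zeta=f_--2\gamma^3\re Z^{-1}=\frac12+O(1/\gamma)$.

\section{Location and Sharpness of the Resonances}\label{sec:roots}

By~\eqref{eq:circle} and~\eqref{eq:Y}, the high resonances lie near the roots of $f=\frac12$, which is the truncated frequency equation of~\cite{KZB2021}.
In this section, we derive estimates near these roots that are uniform in the root. Put
\[
u=\cot\xi\gamma,\quad v=\cot\eta\gamma,\quad C=\frac1f=u+v,\quad D=-C'=\pi+\xi u^2+\eta v^2,
\]
and let $\NN=\{n\ge1:\ n\theta\notin\mathbb Z\}$.
Of any two consecutive positive integers, at least one belongs to $\NN$.

The poles of $C$ divide $(0,\infty)$ into intervals of length at most $2$, which we call cells.
On each cell $C$ decreases from $+\infty$ to $-\infty$, so each cell contains exactly one root $\tau$ of $C=2$.
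A root satisfies $\sin\pi\tau+\cos\pi\tau=\cos(\xi-\eta)\tau$, and squaring shows that $\sin2\pi\tau\le0$.
The function $f$ has poles at the points of $\NN$, vanishes at the other nonnegative integers, and increases between consecutive integers.
Hence $(n-1,n]$ contains one root $\tau_n$ if $n\in\NN$ and no root otherwise. Moreover,
\[
n-\tfrac12\le\tau_n<n ,
\]
so distinct roots are more than $\frac12$ apart.
We define $\Lambda_n=f'(\tau_n)=D(\tau_n)/4\ge\pi/4$.

Differentiation gives $|D'|\le2\max(\xi|u|,\eta|v|)\,D\le2\sqrt\pi D^{3/2}$, that is, $|(\sqrt D)'|\le\sqrt\pi\,|C'|$.
On the cell of $\tau_n$ we therefore have $|\sqrt D-2\sqrt{\Lambda_n}|\le\sqrt\pi\,|C-2|$, and
\begin{equation}\label{eq:cell}
(\arctan f)'=\frac D{1+C^2}=O(\Lambda_n).
\end{equation}
Let $J_n$ be the subinterval of this cell on which $\frac14\le f\le\frac34$. On $J_n$,
\begin{equation}\label{eq:slope}
\frac\pi{16}\le f'=Df^2=\Lambda_n\big(1+O(|f-\tfrac12|)\big).
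\end{equation}

To compare $\Lambda_n$ with $\dn{n\theta}$, let $n$ run through a sequence in $\NN$. Put $t=n-\tau_n\in(0,\frac12]$, and evaluate $u$ and $v=2-u$ at $\tau_n$.
Suppose first that $\Lambda_n\to\infty$.
Then $4\Lambda_n\sim\pi u^2$ and $|\sin\xi\tau_n|\sim|\sin\eta\tau_n|\sim1/|u|$.
The equation $\sin\pi t=2|\sin\xi\tau_n\sin\eta\tau_n|$ gives $t=O(u^{-2})$.
Hence $|\sin n\xi|\sim1/|u|$, so $\dn{n\theta}\to0$ and $4\pi\dn{n\theta}^2\Lambda_n\to1$.
Conversely, suppose that $\dn{n\theta}\to0$.
If $t\to t_0>0$ along a subsequence, then $u\to-\cot\xi t_0<0$ and $v\to-\cot\eta t_0<0$, contrary to $u+v=2$.
Thus $t\to0$, $|u|\to\infty$, and $\Lambda_n\to\infty$.

This proves part~(a) below. Parts~(b) and~(c) follow from~\eqref{eq:slope}, the separation of the roots, and the mean value theorem.

\begin{proposition}\label{pr:roots}
\begin{enumerate}
\item[(a)] $\Lambda_n\asymp\dn{n\theta}^{-2}$ for $n\in\NN$. If $\dn{n\theta}\to0$, then $n-\tau_n\to0$ and $\Lambda_n\sim1/(4\pi\dn{n\theta}^2)$.
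\item[(b)] Let positive $\gamma,\gamma^*$ vary so that $\gamma^*-\gamma\to0$ and $f(\gamma),f(\gamma^*)\to\frac12$. Then they eventually lie in the same $J_n$, $\gamma-\tau_n\to0$, and $f(\gamma^*)-f(\gamma)=(1+o(1))\Lambda_n(\gamma^*-\gamma)$.
\item[(c)] If $\gamma\in J_n$, $f(\gamma)\to\frac12$, and $\Lambda_n(\gamma^*-\gamma)\to0$, then $f(\gamma^*)\to\frac12$.
\end{enumerate}
\end{proposition}

\section{Asymptotics of the Distance between the Models}\label{sec:asym}

For $n\in\NN$ and $\sigma\ge0$, denote
\[
\sigma_n=b\,\eps^2n^6\Lambda_n,\qquad b=\frac{(1+a)m^2}{16d},\qquad
\Phi(\sigma)=\begin{cases}2\sigma/(1+\sigma^2),&\sigma\le1,\\ 1,&\sigma\ge1.\end{cases}
\]
We will show that $\Delta(\eps)$ is equivalent to $S(\eps)=\max_{n\in\NN}\Phi(\sigma_n)/(dn^2)$.

The identity $\chi(x-\sigma,x+\sigma)^2=4\sigma^2/\big((x^2+1-\sigma^2)^2+4\sigma^2\big)$ implies
\begin{equation}\label{eq:Phi}
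\Phi(\sigma)=\max_{x\in\mathbb R}\chi(x,x+2\sigma).
\end{equation}
Also, $\Phi(\sigma)\asymp\min(1,\sigma)$, and $\Phi(\sigma)\le\Phi(t\sigma)\le t\Phi(\sigma)$ for $t\ge1$.
Taking $n\in\NN$ near $\eps^{-1/3}$, we see that $S(\eps)\gtrsim\eps^{2/3}$.
Therefore the index at which $S$ is attained tends to infinity and is $O(\eps^{-1/3})$.

We argue along sequences $\eps\to0$ and pass to subsequences without changing the notation. The relevant frequencies will satisfy
\begin{equation}\label{eq:regime}
\gamma\to\infty,\qquad\gamma=O(\eps^{-1/3}).
\end{equation}
Then $z=O(\gamma^{-4})$, $h\to0$, and $z=o(h)$.
If both $f(\gamma)$ and $f(\gamma_+)$ tend to $\frac12$, then $\gamma,\gamma_+\in J_n$ with $n\sim\gamma$. In that case \eqref{eq:shift}, \eqref{eq:Y}, and Proposition~\ref{pr:roots}(b) give
\begin{equation}\label{eq:key}
X_\eps-X_0\sim T\Lambda_nh\sim2\sigma_n .
\end{equation}
By Proposition~\ref{pr:roots}(c), it suffices that one of the two values tends to $\frac12$ and that the corresponding $\sigma_n$ is bounded, because then $\Lambda_nh=O(n^{-3})$.

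\paragraph{Lower bound.}
Let $S(\eps)$ be attained at $n$, and assume that $\sigma_n\to\sigma\in[0,\infty]$.
By~\eqref{eq:Y}, the values of $X_0$ at the two ends of $J_n$ tend to $-\infty$ and $+\infty$.
So $X_0$ eventually takes any prescribed real value at some $\gamma\in J_n$. For this $\gamma$, condition~\eqref{eq:regime} holds and $f(\gamma)\to\frac12$.

If $\sigma<\infty$, we prescribe $X_0=x$, where $x$ is a maximizer in~\eqref{eq:Phi} for $\sigma>0$, and $x=0$ for $\sigma=0$.
Then~\eqref{eq:key} gives $\chi(X_\eps,X_0)\sim\Phi(\sigma_n)$.
If $\sigma=\infty$, we prescribe $X_0=0$.
Were $X_\eps$ bounded along a subsequence, \eqref{eq:Y} would give $f(\gamma_+)\to\frac12$, and~\eqref{eq:key} would give $X_\eps\to\infty$.
Hence $|X_\eps|\to\infty$ and $\chi(X_\eps,X_0)\to1$.
In all cases~\eqref{eq:circle} yields $\Delta\ge(1+o(1))S$.

\paragraph{Upper bound.}
Let $\Delta(\eps)$ be attained at $i\gamma^2$.
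Since $\Delta\gtrsim\eps^{2/3}$, relations~\eqref{eq:compact} and~\eqref{eq:circle} imply~\eqref{eq:regime}.
We may assume that $f(\gamma)$ and $f(\gamma_+)$ converge in $\mathbb R\cup\{\infty\}$.

Suppose that neither limit is $\frac12$. Then $Y_\eps$ and $Y_0$ stay away from zero, so
\[
\chi(X_\eps,X_0)\le T^{-1}|Y_\eps^{-1}-Y_0^{-1}|\lesssim\gamma^{-3}\chi(Y_\eps,Y_0).
\]
In the metric $\chi$, bounded translations are uniformly Lipschitz, and a map $x\mapsto(1+O(z))x+O(z)$ moves every point by $O(z)$.
Thus~\eqref{eq:Y} and~\eqref{eq:cell} give
\[
\chi(Y_\eps,Y_0)\lesssim\chi\big(f(\gamma_+),f(\gamma)\big)+z\lesssim\Lambda_nh\lesssim\sigma_n,
\]
where $n=\gamma+O(1)$ maximizes $\Lambda_n$ among the cells that meet $[\gamma,\gamma_+]$.
It follows that $\Delta\lesssim n^{-5}\min(1,\sigma_n)=o(S)$, which contradicts the lower bound.

Hence one limit is $\frac12$, and the corresponding point lies in some $J_n$ with $n\sim\gamma$.
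If $\sigma_n\ge1$, then $\Delta\le1/(d\gamma^2)\le(1+o(1))S$.
If $\sigma_n<1$, then~\eqref{eq:key} and~\eqref{eq:Phi} give $\chi(X_\eps,X_0)\le(1+o(1))\Phi(\sigma_n)$, and again $\Delta\le(1+o(1))S$.
We have obtained the following formula.

\begin{proposition}\label{pr:main}
For fixed $\theta\in(0,1)$, $a,m,d>0$, and $\varkappa\ge0$, the collocated displacement transfer functions satisfy
\[
\|H_\eps-H_0\|\sim\max_{n\in\NN}\ \frac1{dn^2}\,\Phi\Big(\frac{(1+a)m^2}{16d}\,\eps^2n^6\Lambda_n\Big)\qquad\text{as }\eps\to0 .
\]
\end{proposition}

\section{Dependence of the Distance on the Actuator Position}\label{sec:arith}

The irrationality exponent $\mu(\theta)$ is the supremum of those $\nu$ for which $0<\dn{n\theta}<n^{1-\nu}$ has infinitely many solutions.
For irrational $\theta$, the Lagrange constant is $L(\theta)=\limsup_{n\to\infty}1/(n\dn{n\theta})$.
We use the following classical facts, see~\cite{C1957}.
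One has $\mu=1$ for rational numbers, and $\mu=2$ for almost all numbers and for all algebraic irrationals.
If $\theta$ is irrational, then the sequence $n\theta$ is equidistributed modulo one, $\mu\ge2$, and $L\ge\sqrt5$, with $L=\sqrt5$ for $\theta=(\sqrt5-1)/2$.
By Dirichlet's theorem, for each $Q\ge1$ there is $n\le Q$ with $\dn{n\theta}\le1/Q$.

\paragraph{Order of magnitude.}
Put $r_n=\eps n^3/\dn{n\theta}$, so that $N=N(\eps)$ is the least $n\in\NN$ with $r_n\ge1$.
Propositions~\ref{pr:roots}(a) and~\ref{pr:main} give $\Delta\asymp\max_{n\in\NN}n^{-2}\min(1,r_n^2)$.
The maximum over $n\ge N$ equals $N^{-2}$.
For $n<N$, one of the numbers $j=\lceil r_n^{-1/2}\rceil$, $j=\lceil r_n^{-1/2}\rceil+1$ satisfies $jn\in\NN$, and then $r_{jn}\ge j^2r_n\ge1$.
Hence $N\le3nr_n^{-1/2}$ and $n^{-2}r_n^2\le9N^{-2}$. This proves that $\Delta\asymp N^{-2}$.

Clearly $N\to\infty$ and $N=O(\eps^{-1/3})$.
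If $\theta$ is irrational and $c\in(0,\frac12)$, equidistribution provides, for all small $\eps$, an integer $n$ with
\begin{equation}\label{eq:equi}
c\,\eps^{-1/3}\le n\le2c\,\eps^{-1/3},\qquad c^3/2\le\dn{n\theta}\le c^3 .
\end{equation}
Then $r_n\ge1$, so $N=o(\eps^{-1/3})$ in this case.

\paragraph{Exponents.}
If $\nu>\mu$, then $N^{1-\nu}\lesssim\dn{N\theta}\le\eps N^3$, so $N\gtrsim\eps^{-1/(2+\nu)}$.
If $0<\nu<\mu$, then $N(n^{-2-\nu})\le n$ for infinitely many $n$.
Together these give $\liminf\log N/\log(1/\eps)=1/(2+\mu)$.
Now let $\mu=2$ and $Q=\eps^{-t}$ with $t>\frac14$.
The integer $n$ from Dirichlet's theorem satisfies $n\ge Q^{1-o(1)}$, so $r_n\ge\eps Q^{4-o(1)}\ge1$ and $N\le Q$ for small $\eps$.
Hence $N=\eps^{-1/4+o(1)}$.

Given a positive function $\varphi(\eps)\to0$, choose $\eps_n\to0$ with $\varphi(\eps_n)\le n^{-3}$.
By Baire's theorem, the positions satisfying $0<\dn{n\theta}<\eps_n$ for infinitely many $n$ form a dense $G_\delta$ set.
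For such $\theta$ and $n$ we have $N(\eps_n)\le n$, so $\Delta(\eps_n)/\varphi(\eps_n)\gtrsim n$.

\paragraph{The constant for rational positions.}
Let $\theta=p/q$. Then $C$ and $\Lambda_n$ are $q$-periodic, and we put $\Lambda_*=\max_n\Lambda_n$. Write
\[
n^{-2}\Phi(\sigma_n)=(b\eps^2\Lambda_n)^{1/3}\sigma_n^{-1/3}\Phi(\sigma_n).
\]
The maximum of $\sigma^{-1/3}\Phi(\sigma)$ is $2^{5/3}/3$, attained at $\sigma=2^{-1/2}$.
As $\eps\to0$, we can choose $n$ in a residue class with $\Lambda_n=\Lambda_*$ so that $\sigma_n\to2^{-1/2}$.
Thus $\Delta\sim(32b\Lambda_*\eps^2)^{1/3}/(3d)$.

At a root, write $u=1+x$ and $v=1-x$. Then $4\Lambda_n=2\pi+\pi x^2+2(\xi-\eta)x$.
For $\theta=\frac12$ we have $x=0$ and $\Lambda_*=\pi/2$.
Otherwise we may assume by symmetry that $\xi>\eta$.
The root $q-t$ in the cell $(q-1/\theta,q)$ has $0<\eta t<\xi t<\pi$, so $u=-\cot\xi t>-\cot\eta t=v$.
Hence $x>0$ and $\Lambda_*>\pi/2$.

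\paragraph{The constant for irrational positions.}
Here we write
\[
n^{-2}\Phi(\sigma_n)=\eps^{1/2}(b\Lambda_n/n^2)^{1/4}\sigma_n^{-1/4}\Phi(\sigma_n).
\]
The maximum of $\sigma^{-1/4}\Phi(\sigma)$ is $\frac54(\frac35)^{3/8}$, attained at $\sigma=\sqrt{3/5}$.
Proposition~\ref{pr:roots}(a) gives $\limsup\Lambda_n/n^2=L^2/(4\pi)$.
Since the maximizing index tends to infinity, these two values bound $\limsup\eps^{-1/2}S(\eps)$ from above.
The bound is reached by choosing, for each $n$, the $\eps$ for which $\sigma_n=\sqrt{3/5}$.
The results of this section are collected below.

\begin{proposition}\label{pr:arith}
Under the assumptions of Proposition~\ref{pr:main}, the following statements hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] For every $\theta$, we have $\Delta(\eps)\asymp N(\eps)^{-2}\to0$ and
\begin{equation}\label{eq:exponent}
\liminf_{\eps\to0}\frac{\log\Delta(\eps)}{\log\eps}=\frac2{2+\mu(\theta)} .
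\end{equation}
If $\mu(\theta)=2$, then $\Delta(\eps)=\eps^{1/2+o(1)}$.
\item[(b)] If $\theta$ is rational, then
\[
\Delta(\eps)\sim\frac13\Big(\frac{2(1+a)m^2\Lambda_*}{d^4}\Big)^{1/3}\eps^{2/3},
\]
where $\Lambda_*\ge\pi/2$, with equality if and only if $\theta=\frac12$.
\item[(c)] If $\theta$ is irrational, then $\eps^{-2/3}\Delta(\eps)\to\infty$ and
\[
\limsup_{\eps\to0}\frac{\Delta(\eps)}{\sqrt\eps}=\frac54\Big(\frac35\Big)^{3/8}\Big(\frac{(1+a)m^2}{64\pi d^5}\Big)^{1/4}\sqrt{L(\theta)}\in(0,\infty].
\]
\item[(d)] For every positive function $\varphi(\eps)\to0$, there is a dense $G_\delta$ set of positions for which $\limsup\Delta(\eps)/\varphi(\eps)=\infty$.
\end{enumerate}
\end{proposition}

\section{Euler--Bernoulli Models with Fitted Parameters}\label{sec:fit}

The parameters of a model are often identified from the frequency response, and a single displaced peak can be put back by adjusting the stiffness.
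We therefore compare $H_\eps$ with the collocated displacement transfer function $\hat H$ of an arbitrary uniform simply supported Euler--Bernoulli beam with one actuator.
Its parameters are $\hat\rho,\widehat{EI},\hat\ell,\hat m,\hat d>0$, $\hat\varkappa\ge0$, and $\hat\theta\in(0,1)$, and hats mark all quantities of this model. Let
\[
\Delta_*(\eps)=\inf_{\hat H}\|H_\eps-\hat H\|\le\Delta(\eps).
\]
With $\lambda=(\hat\ell/\pi)(\hat\rho/\widehat{EI})^{1/4}$ and $g=\hat\rho^{-3/4}\widehat{EI}{}^{-1/4}$, we have $1/\hat H=1/\hat R+\hat Z$ and
\begin{equation}\label{eq:hatR}
\hat R(s)=\frac{2g\lambda^3}\pi\sum_{n\ge1}\frac{\sin^2\pi n\hat\theta}{n^4+\lambda^4s^2}
=\frac g{2\gamma^3}\big(\hat f(\lambda\gamma)-\hat f_-(\lambda\gamma)\big),\qquad s=i\gamma^2,
\end{equation}
where $\hat f,\hat f_-$ are formed with $\hat\theta$ in place of $\theta$.
So $\hat H$ is determined by $\hat P=(g,\lambda,\hat\theta,\hat m,\hat d,\hat\varkappa)$, and $H_0$ corresponds to $P=(1,1,\theta,m,d,\varkappa)$.
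By symmetry, we assume in this section that $\theta,\hat\theta\le\frac12$.
Substituting $\gamma=e^{-i\pi/4}\sqrt s$ in~\eqref{eq:hatR} gives, for fixed $\hat P$,
\begin{equation}\label{eq:real}
1/\hat H(s)=\hat ms^2+2\sqrt2\,g^{-1}s^{3/2}+\hat ds+\hat\varkappa+o(1),\qquad s\to+\infty .
\end{equation}
The remainder and its first derivatives in $\hat P$ decay exponentially in $\sqrt s$.

Consider a sequence $\eps\to0$ together with integers $n\in\NN$ and models $\hat H$ such that
\begin{equation}\label{eq:hyp}
\begin{gathered}
\dn{n\theta}\le\eps n^3=O(1),\qquad \dn{n\theta}\to0\ \text{ if $\theta$ is irrational},\\
\|H_\eps-\hat H\|=o(n^{-2}).
\end{gathered}
\end{equation}
Note that $n\to\infty$, and that $\|\hat H-H_0\|\to0$ by Proposition~\ref{pr:arith}(a).
We show in five steps that~\eqref{eq:hyp} forces a very special relation between $\eps$ and $n$.

\paragraph{Step 1: the parameters converge.}
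For $s>0$, all terms of $1/\hat H=1/\hat R+\hat ms^2+\hat ds+\hat\varkappa$ are nonnegative.
Hence $\hat m,\hat d,\hat\varkappa$ are bounded and converge along a subsequence.
Then $1/\hat R(s)$ tends to a nonnegative function $K(s)$ that differs from $1/R_0(s)$ by a polynomial of degree at most two.
By~\eqref{eq:real}, $K(s)\gtrsim s^{3/2}$ for $s\ge s_1$, with some $s_1>0$. Thus
\begin{equation}\label{eq:ratio}
\lim\hat R(s)/\hat R(s_1)=O(s^{-3/2}),\qquad s\ge s_1 .
\end{equation}

We exclude three degenerate limits.
The poles of $\gamma\mapsto\hat R(i\gamma^2)$ are at most $2/\lambda$ apart and are separated by zeros.
If $\lambda\to\infty$, the zeros of $\hat H$ become dense on the imaginary axis, which gives $H_0\equiv0$.
If $\lambda\to0$, the limit in~\eqref{eq:ratio} equals one.
If $\lambda\to\lambda_0\in(0,\infty)$ and $\hat\theta\to0$, this limit is proportional to $\sum_k k^2/(k^4+\lambda_0^4s^2)\asymp s^{-1/2}$.
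All three cases are impossible.

So, along a subsequence, $\lambda$ and $\hat\theta$ have finite positive limits, and so does $g$, because $\hat R(s_1)\to1/K(s_1)$.
The limit model has the transfer function $H_0$.
Expansion~\eqref{eq:real} identifies its parameters $g,\hat m,\hat d,\hat\varkappa$, and then the first pole of $\hat R$ and its residue identify $\lambda$ and $\hat\theta$.
Therefore $\hat P\to P$.

If $\theta=p/q$, then in fact $\hat\theta=\theta$ eventually.
Otherwise $\hat R$ has a pole at $i(q/\lambda)^2$, where $\hat H=1/\hat Z$.
In the limit $H_0(iq^2)=1/Z(iq^2)$, which is false because $R_0(iq^2)$ is finite.

\paragraph{Step 2: the rate of convergence.}
Consider the smooth map $\hat P\mapsto1/\hat H\in C[1,2]$, with $\hat\theta$ frozen if $\theta$ is rational.
We claim that its differential at $P$ is injective.
A linear combination of the partial derivatives that vanishes on $[1,2]$ vanishes identically.
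By~\eqref{eq:real}, it does not involve $g,\hat m,\hat d,\hat\varkappa$.
At $s=i$, the function $\partial_\lambda\hat R$ has a double pole, while $\partial_{\hat\theta}\hat R$ has a simple pole for $\theta\ne\frac12$.
So the remaining coefficients vanish too.
Using~\eqref{eq:compact} and $\eps^2=O(n^{-6})$, we conclude that
\begin{equation}\label{eq:par}
|\hat P-P|\lesssim\max_{[1,2]}|\hat H-H_0|\lesssim\|\hat H-H_\eps\|+\eps^2=o(n^{-2}).
\end{equation}

\paragraph{Step 3: matching of the resonances.}
Let $j\in\{1,2,3\}$ be such that $jn\in\NN$. This holds for $j=1$ and for at least one other value.
By~\eqref{eq:Y} and continuity, there is a point $\gamma_j\sim jn$ with $X_\eps(\gamma_j)=0$ whose wave number $\gamma_j^+=\gamma_+(\gamma_j)$ lies in $J_{jn}$.
It satisfies $f(\gamma_j^+)=\zeta(\gamma_j)+O(n^{-4})$.

Apply the first identity in~\eqref{eq:circle} to both models at $\gamma_j$.
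Since $\gamma_j^2\|H_\eps-\hat H\|\to0$, we get $\hat X(\gamma_j)\to0$, that is, $\hat Y(\gamma_j)=o(n^{-3})$.
By~\eqref{eq:hatR}, this means that
\[
\hat f(\lambda\gamma_j)=\hat f_-(\lambda\gamma_j)-2\gamma_j^3\re(g\hat Z)^{-1}+o(n^{-3}).
\]
Both $f_-$ and $\hat f_-$ are exponentially close to $\frac12$.
Moreover, $\gamma_j^3/Z=O(1/n)$, and $g\hat Z=Z\,(1+o(n^{-2}))$ by~\eqref{eq:par}. Hence
\begin{equation}\label{eq:match}
\hat f(\lambda\gamma_j)=f(\gamma_j^+)+o(n^{-3}),\qquad f(\gamma_j^+)\to\tfrac12 .
\end{equation}
From~\eqref{eq:shift} and~\eqref{eq:par} we also have
\begin{equation}\label{eq:diff}
\lambda\gamma_j-\gamma_j^+=(\lambda-1)n\,\big(j+o(1)\big)-\beta\eps^2n^3\big(j^3+o(1)\big)\to0 .
\end{equation}

\paragraph{Step 4: the case $\hat\theta=\theta$.}
Here $\hat f=f$, so~\eqref{eq:match} and Proposition~\ref{pr:roots} give
\[
\lambda\gamma_j-\gamma_j^+=o(n^{-3}/\Lambda_{jn})=o(n^{-3}\dn{n\theta}^2)=o(\eps^2n^3).
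\]
By~\eqref{eq:diff}, $(\lambda-1)/(\eps^2n^2)\to\beta j^2$ for two different values of $j$, which is absurd.
Thus~\eqref{eq:hyp} is impossible if $\hat\theta=\theta$. By Step~1, it is impossible for rational $\theta$.

\paragraph{Step 5: irrational $\theta$.}
Now all three values of $j$ are available.
Let $l$ be the integer nearest to $n\theta$, and put
\[
\delta=\pi(n\theta-l),\quad\hat\delta=\pi(n\hat\theta-l),\quad t_j=\pi(\gamma_j^+-jn),\quad\hat t_j=\pi(\lambda\gamma_j-jn).
\]
These quantities tend to zero by~\eqref{eq:hyp}, \eqref{eq:par}, \eqref{eq:diff}, and Proposition~\ref{pr:roots}.
By~\eqref{eq:match}, the numbers $c_j=1/f(\gamma_j^+)$ and $\hat c_j=1/\hat f(\lambda\gamma_j)$ tend to $2$ and differ by $o(n^{-3})$.

Near $(t,x,\vartheta,c)=(0,0,\theta,2)$, the equation
\[
\sin t=c\,\sin(x+\vartheta t)\,\sin\big((1-\vartheta)t-x\big)
\]
has, by the implicit function theorem, a unique analytic solution
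\[
t=\Theta(x,\vartheta,c)=-cx^2-c^2(1-2\vartheta)x^3+O(x^4).
\]
Since $c_j=\cot(j\delta+\theta t_j)+\cot((1-\theta)t_j-j\delta)$, we have $t_j=\Theta(j\delta,\theta,c_j)$, and likewise $\hat t_j=\Theta(j\hat\delta,\hat\theta,\hat c_j)$.
Replacing $c_j$ by $\hat c_j$ changes the first expression by $o(\delta^2n^{-3})=o(\eps^2n^3)$. Therefore
\[
\hat t_j-t_j=\Theta_j(\hat\delta)-\Theta_j(\delta)+o(\eps^2n^3),\qquad
\Theta_j(x)=\Theta\Big(jx,\frac ln+\frac x{\pi n},\hat c_j\Big).
\]

The functions $\Theta_j$ are analytic and uniformly bounded in a fixed disc about zero.
For $x\to0$, the derivative of the even part of $\Theta_j$ with respect to $x^2$ is $-2j^2+o(1)$, and the derivative of its odd part with respect to $x^3$ is $-4(1-2\theta)j^3+o(1)$.
Denote
\[
x_1=\pi(\lambda-1)n,\qquad x_2=2(\hat\delta^2-\delta^2),\qquad x_3=4(1-2\theta)(\hat\delta^3-\delta^3).
\]
Comparing the last expression for $\hat t_j-t_j$ with~\eqref{eq:diff}, we obtain the linear system
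\[
\sum_{k=1}^3\big(j^k+o(1)\big)x_k=\pi\beta\eps^2n^3\big(j^3+o(1)\big),\qquad j=1,2,3 .
\]
The matrix $(j^k)$ is invertible, so $x_2=o(\eps^2n^3)$ and $x_3\sim\pi\beta\eps^2n^3$.
The first relation implies $|\hat\delta|^3-|\delta|^3=o(\eps^2n^3)$.
The second then requires $\hat\delta$ and $\delta$ to have opposite signs, and $8(1-2\theta)|\delta|^3\sim\pi\beta\eps^2n^3$.
Thus~\eqref{eq:hyp} implies
\begin{equation}\label{eq:exc}
\frac{\dn{n\theta}^3}{\eps^2n^3}\to\frac{1+a}{32\pi^2(1-2\theta)}\in(0,\infty).
\end{equation}

\paragraph{Consequences.}
The integer $n=N(\eps)$ satisfies the first line of~\eqref{eq:hyp}, both for $\eps$ and for $2\eps$, and $\Delta(\eps)\asymp n^{-2}$.
By Step~4, a fit with error $o(\Delta)$ along a sequence is impossible if $\hat\theta=\theta$ or if $\theta$ is rational.
It is also impossible if $\mu(\theta)=2$, because then the quotient in~\eqref{eq:exc} is at least $\eps^{-2}n^{-6-o(1)}=\eps^{-1/2+o(1)}$.

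Let $\theta$ be any irrational number.
Relation~\eqref{eq:exc} cannot hold for both $\eps$ and $2\eps$ with the same $n$, so $\Delta_*(\eps)$ and $\Delta_*(2\eps)$ cannot both be $o(\Delta(\eps))$ along a sequence.
Finally, suppose that $\Delta_*(\eps)=o(\eps^{2/3})$ along a sequence.
Take $n$ from~\eqref{eq:equi}, with $c\to0$ so slowly that such $n$ exists and $c^6/\eps\to\infty$.
Then~\eqref{eq:hyp} holds, while the quotient in~\eqref{eq:exc} is at least $c^6/(64\eps)$, a contradiction.
We have proved the following lower bounds.

\begin{proposition}\label{pr:fit}
Under the assumptions of Proposition~\ref{pr:main}, the following estimates hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] If $\mu(\theta)\le2$, then $\Delta_*(\eps)\asymp\Delta(\eps)$. This covers all rational, all algebraic, and almost all positions.
\item[(b)] For every $\theta$, the infimum of $\|H_\eps-\hat H\|$ over the models with $\hat\theta=\theta$ is $\asymp\Delta(\eps)$.
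\item[(c)] For every $\theta$, we have $\Delta_*(\eps)\gtrsim\eps^{2/3}$ and $\max\{\Delta_*(\eps),\Delta_*(2\eps)\}\gtrsim\Delta(\eps)$. In particular, \eqref{eq:exponent} remains true with $\Delta_*$ in place of $\Delta$.
\end{enumerate}
\end{proposition}

\section{Comparison of the Models with Curvature Outputs}\label{sec:curv}

The second output in~\cite{ZK2025} is $\psi'(x_0,t)$ for the Timoshenko model and $w''(x_0,t)$ for the Euler--Bernoulli model.
We take any sensor position $x_0\in(0,\pi)$ and denote the transfer functions by $H^c_\eps$ and $H^c_0$.
In this section $\eps>0$ is fixed, and the constants may depend on it.

For the Timoshenko model, we use the standard sidewise energy estimate. Away from $x=\xi$,
\[
V'=s(sW),\quad(sW)'=a\eps^2sV+s\Psi,\quad\Psi''=\eps^2s(s\Psi)-V,\quad(s\Psi)'=s\Psi'.
\]
Hence the density $\mathcal E$ from~\eqref{eq:energy} satisfies
\[
\mathcal E'=4\eps^2\re s\cdot\re\big(a\,\overline{sW}V+\overline{s\Psi}\,\Psi'\big)+2\re\big(\overline{sW}s\Psi-\overline{\Psi'}V\big).
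\]
For $0<\re s\le1$, it follows that $|\mathcal E'|\lesssim\mathcal E$ on both sides of $\xi$, so $\sup\mathcal E\lesssim\int_0^\pi\mathcal E\,\mathrm dx$.
Since $V$ has a unit jump at $\xi$, we also have $\sup\mathcal E\gtrsim1$. Therefore $|\Psi'(x_0)|\lesssim\int_0^\pi\mathcal E\,\mathrm dx$.
On the other hand, $\re(s/Z)>0$, so $|1+ZR_\eps|\ge|Z/s|\re(sR_\eps)$. With~\eqref{eq:energy}, this gives
\begin{equation}\label{eq:curvT}
|H^c_\eps(s)|=\frac{|\Psi'(x_0)|}{|1+ZR_\eps|}\lesssim\frac1{|s|\re s}\qquad\text{for }0<\re s\le1\text{ and large }|s|.
\end{equation}

For the Euler--Bernoulli model, we may assume by symmetry that $x_0\le\xi$.
The Green's function used in~\eqref{eq:closed} gives, for $s=i\gamma^2$,
\begin{equation}\label{eq:curvE}
H^c_0(s)=-\frac{\gamma^2}Z\cdot
\frac{f(\gamma)\dfrac{\sin\gamma x_0}{\sin\gamma\xi}+f_-(\gamma)\dfrac{\sinh\gamma x_0}{\sinh\gamma\xi}}{f(\gamma)-f_-(\gamma)+2\gamma^3/Z}.
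\end{equation}
For small $c>0$, infinitely many $n$ satisfy $\dn{n\theta}\ge c$ and, if $x_0<\xi$, also $|\sin\tau_nx_0|\ge c$.
Indeed, $\NN$ has density at least $\theta$, and the indices with $0<\dn{n\theta}<c$ have density at most $2c$.
As the roots are separated, the indices with $|\sin\tau_nx_0|<c$ have upper density at most $x_0/\pi<\theta$.

Along these $n$, the numbers $\Lambda_n$ are bounded, so $\tau_n$ stays away from the poles of $C$. Hence $f'$ is bounded in complex discs of a fixed radius about $\tau_n$.
Choose $\gamma_n\in J_n$ with $Y_0(\gamma_n)=0$, so that $\gamma_n-\tau_n\to0$.
At $\gamma_n$, the denominator of the second fraction in~\eqref{eq:curvE} equals $2i\gamma_n^3\operatorname{Im}Z^{-1}=O(n^{-3})$.
It is therefore also $O(n^{-3})$ at $\gamma=\gamma_n-in^{-3}$.
At this point, the numerator tends to $1$ if $x_0=\xi$, and its modulus is at least $c/2-o(1)$ if $x_0<\xi$.
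So the points $s_n=i(\gamma_n-in^{-3})^2$ satisfy
\[
|s_n|\sim n^2,\qquad\re s_n\sim2n^{-2},\qquad|H^c_0(s_n)|\gtrsim n,
\]
whereas $H^c_\eps(s_n)$ is bounded by~\eqref{eq:curvT}.
Any model from Section~\ref{sec:fit} is brought to the form~\eqref{eq:curvE} by a change of units.
This multiplies $s$ and the transfer function by positive constants and does not affect the argument.

\begin{proposition}\label{pr:curv}
Let $\eps>0$ and $x_0\in(0,\pi)$.
Let $\hat H^c$ be the curvature transfer function, at any interior point, of any Euler--Bernoulli model from Section~\ref{sec:fit}.
Then $\|H^c_\eps-\hat H^c\|=\infty$.
\end{proposition}

\section{Conclusion}

The low-frequency agreement observed in~\cite{ZK2025} extends to convergence in $H^\infty$ for the collocated displacement output, but the order $\eps^2$ is lost.
The best possible order is $\eps^{2/3}$, even with fitted parameters.
Without fitting, this order is attained exactly at the rational positions, and the midpoint gives the smallest constant, $\frac13\big(\pi(1+a)m^2/d^4\big)^{1/3}$.
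For curvature outputs, no agreement in $H^\infty$ is possible.

Our estimates are asymptotic for a fixed position and are not uniform in $\theta$.
When $\mu(\theta)>2$, we have not decided whether moving the actuator in the fitted model can gain more than a constant factor for the special values of $\eps$ described by~\eqref{eq:exc}.
We have also kept the purely local dissipation of~\cite{ZK2025}.
Distributed damping widens the resonances, and it would be of interest to find how much of it is needed to restore the order $\eps^2$.

\end{document}
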